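\documentclass[journal,draftcls,onecolumn,letterpaper,11pt]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,cite,bbm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\Pro}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\mU}{\boldsymbol{U}}
\newcommand{\mW}{\boldsymbol{W}}
\newcommand{\mS}{\boldsymbol{\Sigma}}
\newcommand{\mI}{\boldsymbol{I}}
\newcommand{\ind}[1]{\mathbbm{1}_{#1}}

\begin{document}

\title{The Optimum Trade-off Between Pulses and Delay in Sequential and Decentralized Gaussian Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
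\maketitle

\begin{abstract}
A fusion center sequentially estimates $n$ regression coefficients from $K\geq2$ independent sensors, which communicate through the positions of pulses on error-free slotted channels. The noise is Gaussian, the regressors are i.i.d. and sub-Gaussian with known nonsingular second moments, the coefficients lie in a cube, and shared randomness is available. Let $T$ be the centralized sample number for a target unconditional mean squared error. For fixed $n$ and $K$ and large $T$, we find how many pulses are needed to stop by time $T+d$ on average, over all encoders, stopping rules and estimators. Without feedback, with a fixed time resolution and $m>n/2K$ pulses per sensor, the least delay is $d=T^{\delta+o(1)}$ with an {\em explicit} exponent. For $n\leq2K$ it is $\delta=(Kn+n-1)/(Kn(1+2/n)^m-1)$. A sufficiently large constant delay costs $K\log\log T/\log(1+2/n)+O(1)$ pulses in total. With feedback it costs $\log\log T/\log\lambda+O(1)$ pulses, where $\lambda>1$ solves $\lambda^K=1+2\lambda/n$. We obtain both counts to within an {\em additive constant} for every time resolution and for all larger delays up to $\sqrt T$.
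\end{abstract}

\section{Introduction}

In this paper, we ask how many transmissions a sensor network needs in order to estimate a vector $X\in\bR^n$ almost as early as a centralized observer. Sensor $k$ observes the regressor $H_t^k\in\bR^n$ and the response
\begin{equation}
\label{eq:model}
y_t^k=(H_t^k)^\top X+w_t^k,\quad t\in\bN,\quad k=1,\ldots,K,
\end{equation}
where $w_t^k$ is Gaussian noise. A fusion center (FC) listens to the sensors, stops at a time of its choice, and must then meet a target mean squared error (MSE).

Y{\i}lmaz, Moustakides and Wang \cite{YMW} proposed to save energy in this problem by letting {\em time} carry the information. Their sensors use level-triggered sampling, send one short pulse per sample, and encode the overshoot in the position of the pulse. The energy of the scheme is linear in $n$, and in simulations its average stopping time is close to the centralized one. With fixed thresholds, however, the number of pulses is proportional to the length of the experiment. Their work leaves open how few pulses would do.

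Level-triggered estimators of a scalar parameter are known to be asymptotically optimum to first order \cite{Fellouris12,Fellouris13,Yilmaz14}. Those results do not determine the number of messages that a prescribed delay requires. Lower bounds for decentralized estimation usually count bits \cite{Zhang13,Barnes20,Cai24}. They do not settle the question either, because the number of bits in a pulse depends on how long the sensor can afford to wait. The information carried by timing and silence has been studied for queues \cite{Anantharam96}, for computing functions of fixed data \cite{Dhulipala10}, and for control and tracking over an infinite horizon \cite{Khojasteh20,Guo21}. The present problem has a different tension. A pulse placed in a window of length $L$ carries about $\log L$ nats, but $L$ new observations arrive while it is being placed.

We determine the resulting trade-off for fixed $n$ and $K\geq2$. We assume independent sensors, i.i.d. sub-Gaussian regressors with known nonsingular second moments, a parameter in a cube, error-free channels and shared randomness. Accuracy is measured by the unconditional MSE. Let $T$ be the centralized sample number and $d$ the permitted excess delay. At a fixed time resolution, the results are the following.
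\begin{itemize}
\item Without feedback and with $m>n/2K$ pulses per sensor, the least delay is $T^{\delta+o(1)}$, and we find $\delta$ exactly. For $m\leq n/2K$ the delay is at least $T^{1-o(1)}$.
\item Without feedback, for $d$ between a constant and $\sqrt T$, the least number of pulses per sensor is $\log(\log T/\log d)/\log(1+2/n)+O(1)$.
\item With feedback, in the same range, the base $1+2/n$ improves to $\lambda^K$, where $\lambda^K=1+2\lambda/n$, and no further.
\end{itemize}
The lower bounds allow biased estimators and stopping rules that depend on the responses. They account for all information carried by silence and by the stopping time itself.

Several of our tools are borrowed. We use the integration by parts behind the van Trees inequality \cite{Gill95}, and we view a message through the conditional mean of the score, as in \cite{Barnes20}. Small-ball bounds were used for decentralized estimation in \cite{Xu17}. They were recently combined in \cite{Fan26} with a reduction from excess sampling cost to terminal error, in a scheduling problem where timing is charged in bits. Our schemes use dithered modulo quantizers \cite{Zamir02}, the division of the digits of $X$ among sensors \cite{Cai24}, and the selection of an entry from a shared random list \cite{Harsha10}. Doubly exponential schedules are familiar from batched sampling \cite{Perchet16}. The main new steps are the bounds on the {\em ages} of the pulses at an arbitrary stopping time, and the schemes that meet them.

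Section \ref{sec:back} formulates the problem. Section \ref{sec:opt} states the three theorems and proves their lower bounds. Section \ref{sec:dec} constructs the estimators that attain them, and Section \ref{sec:conc} concludes. Matrices are set in bold, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_p$ is the $L^p$ norm, and logarithms are natural. The letter $c$ denotes positive constants that may change from line to line. They depend only on $n$, $K$ and the laws of the regressors, except in the proof of Theorem \ref{thm:fixed}, where they may depend on every quantity held fixed there.

\section{Background}
\label{sec:back}

Let $X\in[-1,1]^n$ and $K\geq2$. The noise variances are known, so after rescaling we take $w_t^k\sim\mathcal N(0,1)$. All regressors and noise variables are independent. For each $k$ the vectors $\{H_t^k\}_t$ are identically distributed, $\Exp[\exp(\epsilon|H_1^k|^2)]<\infty$ for some $\epsilon>0$, and $\mS_k\triangleq\Exp[H_1^k(H_1^k)^\top]$ is known and nonsingular.

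Each sampling period is divided into $N\geq1$ slots. In period $t$, each sensor chooses a subset of the slots and sends a pulse in each of them over its own error-free channel. All parties know a random variable $\omega$ that is independent of the observations. We consider two classes of schemes.
\begin{itemize}
\item In a {\em one-way} scheme, a sensor's choice depends on $\omega$ and on its own observations up to time $t$.
\item In a scheme {\em with feedback}, the choice may also depend on the pulses of all sensors in earlier periods. This covers every message that the FC could send back.
\end{itemize}
The FC selects a stopping time $\cT$ and an estimate $\widetilde X$ from $\omega$ and the pulses received. Signs and parallel channels can be absorbed into a larger $N$. Thus the pulse position implementation in \cite{YMW} is a one-way scheme, once its stopping time is rounded up to the end of a period. We write $M_t^k$ for the number of pulses of sensor $k$ up to time $t$, and put $M^k=M_\cT^k$ and $M=\sum_kM^k$.

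For a target accuracy $C$, define
\begin{equation*}
\mS\triangleq\sum_k\mS_k,\qquad a\triangleq\Tr(\mS^{-1}),\qquad T\triangleq a/C.
\end{equation*}
We say that a scheme has {\em excess delay} $d$ if
\begin{equation}
\label{eq:goal}
\Exp_X|\widetilde X-X|^2\leq C\quad\text{and}\quad\Exp_X[\cT]\leq T+d\qquad\text{for all }X\in[-1,1]^n.
\end{equation}
The least worst-case average stopping time in a centralized system is $T+O(1)$, as we note after Lemma \ref{lem:red}. Hence $d$ measures the price of decentralization.

We will use the local information matrix and the local score,
\begin{equation*}
\mU_t^k\triangleq\sum_{s\leq t}H_s^k(H_s^k)^\top,\qquad S_t^k\triangleq\sum_{s\leq t}H_s^kw_s^k.
\end{equation*}
Let $t_0=\lceil T/2\rceil$. If $\mU_{t_0}^k\succeq t_0\mS_k/2$, then for $t\geq t_0$ let $\hat X_t^k=X+(\mU_t^k)^{-1}S_t^k$ be the local least squares (LS) estimate. Otherwise let $\hat X_t^k=0$. Denote by $\cA$ the event that the first case holds at every sensor. Finally, put
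\begin{equation*}
Z_t^k\triangleq T\hat X_t^k,\qquad\mW_k\triangleq\mS^{-1}\mS_k,\qquad a_k\triangleq\Tr(\mS^{-1}\mS_k\mS^{-1}),
\end{equation*}
so that $\sum_k\mW_k=\mI$ and $\sum_ka_k=a$. The following estimates are proved in the Appendix.

\begin{lem}
\label{lem:basic}
We have $\Pro(\cA^c)\leq cT^{-4}$, and the following hold for each $k$.
\begin{enumerate}
\item[(a)] For $t\geq1$, $v\geq1$ and $Y\in\bR^n$, both $\Exp[(1+|S_t^k-Y|^2/v)^{-n}]$ and $\Pro(|S_t^k-Y|^2\leq v)$ are at most $c(v/t)^{n/2}$.
\item[(b)] For $t_0\leq s\leq t$ and $p\geq2$, $\|Z_t^k-Z_s^k\|_p\leq cp\sqrt{t-s}$.
\item[(c)] Let $t\geq t_0$. On $\cA$, given the regressors, $\hat X_t^k-X$ is centered Gaussian with covariance at most $(c/T)\mI$, and it is independent of the increments of $Z^k$ within $[t_0,t]$.
\item[(d)] For $t\geq t_0$, $\Exp[|\mW_k(\hat X_t^k-X)|^2\ind{\cA}]\leq a_k/t+c/T^2$.
\end{enumerate}
\end{lem}

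\section{Optimum Trade-off Between Pulses and Delay}
\label{sec:opt}

Throughout, $\beta\triangleq2/n$ and $r\triangleq1+\beta$. For a budget of $m$ pulses per sensor define
\begin{equation}
\label{eq:Phi}
\Phi(\delta)\triangleq K\sum_{i=1}^m\min\{1,\delta r^{i-1}\}+\frac{1-\delta}{2}-\frac{Kn(1-\delta)}{2}-\frac n2.
\end{equation}
This function is continuous and strictly increasing, with $\Phi(0)<0$ and $\Phi(1)=Km-n/2$.

\begin{thm}
\label{thm:fixed}
In the setting of Section \ref{sec:back}, fix $n$, $K$, $N$ and $m\geq1$. Let $d_m(T)$ be the infimum of the excess delays of one-way schemes in which no sensor ever sends more than $m$ pulses. If $2Km>n$, then
\begin{equation*}
d_m(T)=T^{\delta+o(1)}\quad\text{as }T\to\infty,
\end{equation*}
where $\delta\in(0,1)$ is the root of $\Phi$. If $2Km\leq n$, then $d_m(T)\geq T^{1-o(1)}$.
\end{thm}

When $n\leq2K$, the root is
\begin{equation}
\label{eq:closed}
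\delta=\frac{Kn+n-1}{Kn(1+2/n)^m-1},
\end{equation}
because this value satisfies $\delta r^{m-1}\leq1$ and the sum in \eqref{eq:Phi} is then geometric.

Smaller delays need a growing number of pulses. Let $\cE(d)$ be the infimum of $\sup_X\Exp_X[M]$ over one-way schemes with excess delay $d$. Let $\cE_{\rm fb}(d)$ be the same infimum over schemes with feedback, and put
\begin{equation*}
\Gamma\triangleq\log\frac{\log(NT)}{\log(Nd)}.
\end{equation*}

\begin{thm}
\label{thm:one}
In the setting of Section \ref{sec:back}, there are constants $d_0$ and $c$ such that for all $N\geq1$ and $d_0\leq d\leq\sqrt T$,
\begin{equation*}
\left|\cE(d)-\frac{K\,\Gamma}{\log(1+2/n)}\right|\leq c.
\end{equation*}
\end{thm}

\begin{thm}
\label{thm:fb}
Let $\lambda$ be the unique root of $\lambda^K=1+2\lambda/n$ in $(1,\infty)$. In the setting of Section \ref{sec:back}, there are constants $d_0$ and $c$ such that for all $N\geq1$ and $d_0\leq d\leq\sqrt T$,
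\begin{equation*}
\left|\cE_{\rm fb}(d)-\frac{\Gamma}{\log\lambda}\right|\leq c.
\end{equation*}
\end{thm}

The rest of this section proves the lower bounds.

\subsection{Reduction to Tracking the Local Scores}

Fix a scheme with excess delay $d$, where $3\leq d\leq T$. In this section $X$ is drawn from the density $f(x)=\prod_i\cos^2(\pi x_i/2)$ on $[-1,1]^n$. Let $\cG_t$ be generated by $X$, $\omega$ and all pulses up to time $t$. Define
\begin{equation*}
\hat S_t^k\triangleq\Exp[S_t^k|\cG_t],\qquad e_t^k\triangleq|S_t^k-\hat S_t^k|^2,\qquad v_t^k\triangleq\Exp[e_t^k|\cG_t].
\end{equation*}
Given $(X,\omega)$, the event that a particular record of pulses occurs is an intersection of $K$ events, one for the observations of each sensor. This is true with feedback as well. Therefore the sensors' observations remain independent given $\cG_t$. In a one-way scheme we let the encoders run on after $\cT$. In that case $\hat S_t^k$ and $v_t^k$ depend only on $X$, $\omega$ and the pulses of sensor $k$.

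\begin{lem}
\label{lem:red}
With or without feedback, $\Exp[e_\cT^k]=\Exp[v_\cT^k]\leq cd$ for every $k$, and $\Exp|\cT-T|\leq c\sqrt{Td}$.
\end{lem}

\begin{IEEEproof}
Let $\cF_t$ be generated by $\omega$ and all observations up to time $t$. The gradient at $X$ of the log posterior density given $\cF_t$ is $G_t=\sum_kS_t^k+\nabla\log f(X)$. The posterior density and its gradient vanish on the boundary of the cube. Integrating by parts, we get for every $\cF_t$-measurable vector $Y$
\begin{align*}
\Exp[(Y-X)^\top\mS^{-1}G_t|\cF_t]&=a,\\
\Exp[|\mS^{-1}G_t|^2|\cF_t]&=\Lambda_t+\Exp[\psi|\cF_t].
\end{align*}
Here $\Lambda_t=\sum_k\Tr(\mS^{-2}\mU_t^k)$ is a random walk with drift $a$, and $\psi=-\Tr(\mS^{-2}\nabla^2\log f(X))$ is nonnegative with finite mean. Summing over the events $\{\cT=t\}$, we obtain for every bounded $\cF_\cT$-measurable scalar $\kappa$
\begin{equation}
\label{eq:vt}
\Exp|\widetilde X-X-\kappa\mS^{-1}G_\cT|^2\leq\frac aT-2a\Exp[\kappa]+\Exp[\kappa^2(\Lambda_\cT+\psi)].
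\end{equation}

Take $\kappa=1/T$. Wald's identity $\Exp[\Lambda_\cT]=a\Exp[\cT]$ gives
\begin{equation}
\label{eq:vt2}
\Exp|T(\widetilde X-X)-\mS^{-1}G_\cT|^2\leq a(\Exp[\cT]-T)+\Exp[\psi]\leq cd.
\end{equation}
Thus the $\cG_\cT$-measurable vector $T\mS(\widetilde X-X)-\nabla\log f(X)$ approximates $\sum_kS_\cT^k$ with MSE at most $cd$. By conditional independence, the least MSE of such an approximation is $\sum_k\Exp[v_\cT^k]$. This proves the first claim.

Next let $z=\Lambda_\cT/(aT)-1$ and $\epsilon=\sqrt{d/T}$, so that $\Exp[z]\leq\epsilon^2\leq1$. Take $\kappa=(1-\epsilon\,{\rm sign}(z))/T$ in \eqref{eq:vt}, with ${\rm sign}(0)=1$. Since the left side is nonnegative,
\begin{equation*}
2\epsilon\Exp|z|\leq\epsilon^2+(1+\epsilon^2)\Exp[z]+c/T\leq c\epsilon^2.
\end{equation*}
Hence $\Exp|\Lambda_\cT-aT|\leq c\sqrt{Td}$. Wald's second identity gives $\Exp[(\Lambda_\cT-a\cT)^2]\leq cT$, and the second claim follows.
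\end{IEEEproof}

The first inequality in \eqref{eq:vt2} also holds for centralized procedures that meet the accuracy target, and shows that $\Exp[\cT]\geq T-c$. Conversely, by Lemma \ref{lem:basic}, the projection of $\sum_k\mW_k\hat X_t^k$ onto the cube meets the target at a time $t=T+O(1)$. This justifies the benchmark $T$.

\subsection{One-way Schemes}

A sensor could convey information for free if it could choose the stopping time. Without feedback it has little such choice, because every other sensor is well described only on a small set of times.

\begin{lem}
\label{lem:occ}
In a one-way scheme, for every sensor $k$, integers $j\geq0$ and $h\geq1$, and real $v\geq h$,
\begin{equation*}
\sum_{\tau\in h\bN}\Pro(v_\tau^k\leq v,\ M_\tau^k=j\,|\,X,\omega)\leq cv/h.
\end{equation*}
\end{lem}

\begin{IEEEproof}
Condition on $(X,\omega)$ and drop the index $k$. By Lemma \ref{lem:basic}(a) there is an integer $\ell\leq cv$ such that $\Pro(|S_\ell-Y|^2\leq2v)\leq1/4$ for all $Y$. The times $\tau<\ell$ contribute at most $\ell/h$.

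Fix $\tau\geq\ell$, and let $Q$ be the event that the sensor is silent in $(\tau-\ell,\tau]$. Let $B$ be the event that its record up to time $\tau-\ell$ is a given record with $j$ pulses. Suppose that $\Pro(B\cap Q)>0$ and that $v_\tau\leq v$ on $B\cap Q$. On this event $\hat S_\tau$ equals a constant $Y$. Markov's inequality and the independence of the last $\ell$ increments give
\begin{equation*}
\Pro(B\cap Q)\leq2\Pro(B,\ |S_\tau-Y|^2\leq2v)\leq\Pro(B)/2.
\end{equation*}
So $\Pro(B\cap Q)\leq\Pro(B\cap Q^c)$. Summing over such $B$, we see that $\Pro(v_\tau\leq v,M_\tau=j,Q)$ is at most the probability that pulse number $j+1$ lies in $(\tau-\ell,\tau]$. On $\{M_\tau=j\}\cap Q^c$, pulse number $j$ lies in that interval. Each pulse lies in at most $\ell/h+1$ of the intervals, which completes the proof.
\end{IEEEproof}

The {\em age} at time $\tau$ of a pulse sent in period $t\leq\tau$ is $\tau-t+1$. Fix a sensor $k$, let $u_1\leq\cdots\leq u_{M^k}$ be the ages of its pulses at time $\cT$, and put $u_{M^k+1}=\cT$. Define
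\begin{equation}
\label{eq:x}
x_0\triangleq\log(3Nd),\qquad x_i\triangleq\log(3Nu_i),\quad i\geq1.
\end{equation}
The next lemma says that the recent pulses must describe the motion of the score over every time scale.

\begin{lem}
\label{lem:age}
Consider a one-way scheme with $\cT\in h\bN$, where $h\leq d$ is a positive integer. Let $l\neq k$ and $\mu\in\bR$. There is a random variable $R_0\geq0$ with $\Exp[R_0]\leq c$ such that, for all $0\leq i\leq M^k$,
\begin{equation}
\label{eq:age}
\frac n2(x_{i+1}-x_0)\leq\sum_{j=1}^i(x_j+2\log x_j)+2\log x_{i+1}+R,
\end{equation}
where $R=R_0+\log(d/h)+2\log(1+|M^l-\mu|)$.
\end{lem}

\begin{IEEEproof}
Give a pulse of age $u$ the weight $\phi(u)\triangleq1/(Nu\log^2(3u))\leq1$. Give a set of pulses the product of its weights. The total weight of all finite sets of (age, slot) pairs is $\prod_u(1+\phi(u))^N\leq c$.

For $L\leq\tau$, let $\Pi_\tau(L)$ be the weight of the pulses of sensor $k$ whose age at time $\tau$ is at most $L$. Given $X$, $\omega$ and the observations up to time $\tau-L$, this set of pulses determines $\hat S_\tau^k$. We sum over its possible values and apply Lemma \ref{lem:basic}(a) to the last $L$ increments. This yields
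\begin{equation*}
\Exp\big[(1+e_\tau^k/d)^{-n}\,\Pi_\tau(L)\,\big|\,X,\omega\big]\leq c(d/L)^{n/2}.
\end{equation*}
Consequently, with $L$ ranging over the powers of two,
\begin{equation*}
F_\tau\triangleq\sum_{L\leq\tau}\frac{(L/d)^{n/2}\,\Pi_\tau(L)}{(1+e_\tau^k/d)^{n}\log^2(3L)}
\quad\text{satisfies}\quad\Exp[F_\tau|X,\omega]\leq c.
\end{equation*}
Now set
\begin{equation*}
\Upsilon\triangleq1+\frac hd\sum_{\tau\in h\bN}\frac{F_\tau}{(1+v_\tau^l/d)^2(1+|M_\tau^l-\mu|)^2}.
\end{equation*}
Given $(X,\omega)$, the numerator and denominator are independent, since they belong to different sensors. Lemma \ref{lem:occ}, applied with $v=d,2d,4d,\ldots$ and summed over the values of $M_\tau^l$, gives $\Exp[\Upsilon]\leq c$.

If $u_{i+1}=1$, then \eqref{eq:age} is trivial. Otherwise, keep only the term of $\Upsilon$ in which $\tau=\cT$ and $L$ is the largest power of two strictly below $u_{i+1}$. Then $L\geq u_{i+1}/2$ and $\Pi_\cT(L)\geq\prod_{j\leq i}\phi(u_j)$. Taking logarithms gives \eqref{eq:age} with
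\begin{equation*}
R_0=c+\log\Upsilon+n\log(1+e_\cT^k/d)+2\log(1+v_\cT^l/d).
\end{equation*}
Its mean is bounded by Lemma \ref{lem:red}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem \ref{thm:fixed}]
Let $\alpha\in(0,1)$, and suppose that excess delay $T^\alpha$ is achievable along a sequence $T\to\infty$. It suffices to show that $\Phi(\alpha)\geq0$.

Silence each encoder after its $m$th pulse, and round $\cT$ up to a multiple of $h=\lceil T^\alpha\rceil$. The new scheme respects the budget and has excess delay $d=2h$. Apply Lemma \ref{lem:age} to every sensor, with $\mu=0$. By Lemma \ref{lem:red} and Markov's inequality, there is a constant $A$ such that, with probability at least $1/2$, we have for all sensors
\begin{equation}
\label{eq:good}
|\cT-T|\leq A\sqrt{Td},\quad|\widetilde X-X|^2\leq A/T,\quad e_\cT^k\leq Ad,\quad R\leq A.
\end{equation}
On this event, \eqref{eq:age} reads $x_{i+1}\leq x_0+\beta\sum_{j=1}^ix_j+o(\log T)$. By induction, and because $u_i\leq\cT$, we get $u_i\leq T^{\min\{1,\alpha r^{i-1}\}+o(1)}$. Moreover, $\cT$ has $O(\sqrt{T/d})$ possible values. So the complete record, consisting of $\cT$ and all pulses, lies in a deterministic set of size at most
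\begin{equation*}
T^{(1-\alpha)/2+K\sum_{i=1}^m\min\{1,\alpha r^{i-1}\}+o(1)}.
\end{equation*}

Fix $\omega$ and one record in this set, with stopping time $\tau\geq T/2$. The record fixes $\widetilde X$, so \eqref{eq:good} confines $X$ to a set of prior probability at most $cT^{-n/2}$. Given $X$, the record also fixes every $\hat S_\tau^k$. The $K$ scores are independent of each other and of $(X,\omega)$. By Lemma \ref{lem:basic}(a), this record therefore occurs together with \eqref{eq:good} with probability at most $cT^{-n/2}(d/T)^{Kn/2}$. Summing over the records gives $1/2\leq T^{\Phi(\alpha)+o(1)}$.
\end{IEEEproof}

For the other two theorems we use the following fact. If $\gamma>1$ and all $z_i\geq2$, then
\begin{equation}
\label{eq:growth}
z_{i+1}\leq\gamma z_i+c\log z_i\ \text{ for all }i\quad\Longrightarrow\quad z_i\leq c'\gamma^iz_0\ \text{ for all }i,
\end{equation}
where $c'$ depends only on $c$ and $\gamma$. Indeed, the sequence $\bar z_i$ that starts at $z_0$ and satisfies the recursion with equality dominates $z_i$. It is at least $2\gamma^i$, so $\prod_i(1+c\log\bar z_i/\bar z_i)$ is bounded.

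\begin{IEEEproof}[Proof of the lower bound in Theorem \ref{thm:one}]
Use Lemma \ref{lem:age} with $h=1$, $\mu=\Gamma/\log r$, and $l$ the cyclic successor of $k$. Put
\begin{equation*}
z_i=2+\frac n2x_0+R+\sum_{j=1}^i(x_j+2\log x_j).
\end{equation*}
From \eqref{eq:age} we first get $x_{i+1}\leq cz_i$, and then $x_{i+1}\leq\beta z_i+c\log z_i$. Thus $z_{i+1}\leq rz_i+c\log z_i$, and \eqref{eq:growth} gives
\begin{equation}
\label{eq:end}
\log(3N\cT)\leq c\,r^{M^k}(x_0+R).
\end{equation}
We have $x_0+R\leq c\log(Nd)(1+R_0)(1+|M^l-\mu|)$. Taking logarithms in \eqref{eq:end}, we obtain
\begin{equation*}
(\mu-M^k)^+\leq c+cR_0+c\log(1+|M^l-\mu|)+\mu\ind{\{\cT<T/2\}}.
\end{equation*}
The last term has bounded mean, since $\mu\leq c\log\log T$ and $\Pro(\cT<T/2)\leq cT^{-1/4}$ by Lemma \ref{lem:red}. Also $c\log(1+x)\leq c'+x/2$ for $x\geq0$. Hence $\Exp(\mu-M^k)^+\leq c+\frac12\Exp|M^l-\mu|$. All these means are finite because $M^k\leq N\cT$. Summing over $k$,
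\begin{equation*}
\Exp[M]-K\mu=\sum_k\Exp|M^k-\mu|-2\sum_k\Exp(\mu-M^k)^+\geq-c.
\end{equation*}
The worst case over $X$ is at least this average.
\end{IEEEproof}

\subsection{Schemes with Feedback}

With feedback, the whole network can wait for one sensor. A pulse is then worth the logarithm of the gap that {\em precedes} it, which can be much longer than its age. On the other hand, all $K$ scores move during that gap. The following potential shows how much can be gained, whatever the order in which the sensors transmit.

For $Y\in[0,\infty)^K$ with ordered entries $Y_{(1)}\leq\cdots\leq Y_{(K)}$, define
\begin{equation*}
P(Y)\triangleq\sum_{i=1}^K\lambda^{K-i}Y_{(i)},\qquad V(Y)\triangleq P(Y)-\beta Y_{(1)}.
\end{equation*}
The coefficient of $Y_{(1)}$ in $V$ is $\lambda^{K-1}-\beta=1/\lambda$. So $V(Y)$ is within constant factors of $\sum_kY_k$.

\begin{lem}
\label{lem:pot}
If $Y'$ is obtained by adding $\xi\geq0$ to one entry of $Y$, then $V(Y')\leq\lambda V(Y)+\xi-\beta Y'_{(1)}$.
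\end{lem}

\begin{IEEEproof}
By the rearrangement inequality, $P$ is the minimum over all assignments of its weights to the entries. Suppose that the entry of rank $l$ is increased. Assigning weight $1$ to it and keeping the others in order gives
\begin{align*}
P(Y')&\leq\sum_{i<l}\lambda^{K-i}Y_{(i)}+\sum_{i>l}\lambda^{K-i+1}Y_{(i)}+Y_{(l)}+\xi\\
&=\lambda V(Y)+\xi-\sum_{i<l}(\lambda^{K-i}-1)(Y_{(i+1)}-Y_{(i)})\leq\lambda V(Y)+\xi.
\end{align*}
Subtracting $\beta Y'_{(1)}$ proves the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem \ref{thm:fb}]
Order the pulses of {\em all} sensors by period, then sensor, then slot. Let $\theta_1\leq\cdots\leq\theta_M$ be their periods, and put $\theta_0=0$. Pulse $p$ has gap $\theta_p-\theta_{p-1}$ and backward index $M+1-p$. Let $u_j=\cT-\theta_{M+1-j}+1$ for $1\leq j\leq M+1$, and define $x_j$ by \eqref{eq:x}. Put $\mu=\Gamma/\log\lambda$.

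Fix $k$ and $p\geq0$. On $\{p\leq M\}$, condition on $X$, $\omega$, all observations of the other sensors, and the observations of sensor $k$ up to the stopping time $\theta_p$. The later increments of $S^k$ still have their original law. Describe the rest of the run by $i=M-p$ together with a set of triples
\begin{equation*}
(j,g,\sigma)=(\text{backward index},\ \text{gap},\ \text{slot}),
\end{equation*}
one for each of the last $i$ pulses that belongs to sensor $k$.

This description determines the complete record, and hence $\cT$ and $\hat S_\cT^k$. To see this, take two runs with the same description, and consider the first position at which they differ while both are still running. It belongs to sensor $k$, because the other sensors have the same observations and have seen the same past. One run has a pulse there, say pulse $p'>p$. In the other run, pulse $p'$ also belongs to sensor $k$, has the same gap and slot, and follows the same $p'-1$ pulses. So it occupies the same position, which is a contradiction. The two runs therefore agree and stop together.

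Give a description the weight $(i+1)^{-2}\prod(j+1)^{-2}\phi(g+1)$, with the product taken over its triples. As in Lemma \ref{lem:age}, the weights of all descriptions sum to at most $c$. Let $\Pi^{k,p}$ be the weight of the actual description. Applying Lemma \ref{lem:basic}(a) to each possible description, we find that
\begin{equation*}
\Upsilon\triangleq1+\sum_k\sum_{p=0}^M\frac{((\cT-\theta_p+1)/d)^{n/2}\,\Pi^{k,p}}{(1+e_\cT^k/d)^n(1+|p-\mu|)^2}
\quad\text{satisfies}\quad\Exp[\Upsilon]\leq c.
\end{equation*}

The pulse with backward index $j$ has $g+1\leq u_{j+1}$. Its factor in the weight is thus at least $e^{-\xi_j}$, where
\begin{equation*}
\xi_j\triangleq x_{j+1}+2\log x_{j+1}+2\log(j+1).
\end{equation*}
Let $I_k$ be the set of backward indices of the pulses of sensor $k$. Keep the term $p=M-i$ of $\Upsilon$, and use $1+|p-\mu|\leq(1+|M-\mu|)(i+1)$. We get, for every $k$ and $0\leq i\leq M$,
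\begin{equation}
\label{eq:agefb}
\frac n2(x_{i+1}-x_0)\leq\sum_{j\in I_k,\,j\leq i}\xi_j+4\log(i+1)+R.
\end{equation}
Here $R=R_0+2\log(1+|M-\mu|)$, and $R_0=\log\Upsilon+n\sum_k\log(1+e_\cT^k/d)$ has bounded mean.

Let $Y(i)\in\bR^K$ have entries $c+\frac n2x_0+R+\sum_{j\in I_k,\,j\leq i}\xi_j$, and put $z_i=V(Y(i))$. The constant is chosen so that $z_0\geq2$. For $i\geq1$, both $i+1$ and $x_{i+1}$ are at most $cz_i$. Since \eqref{eq:agefb} holds for every $k$, it gives $\xi_i\leq\beta Y_{(1)}(i)+c\log z_i$. By Lemma \ref{lem:pot},
\begin{equation*}
z_i\leq\lambda z_{i-1}+c\log z_i.
\end{equation*}
This implies $z_i\leq cz_{i-1}$, so \eqref{eq:growth} applies. We conclude that $\log(3N\cT)\leq cz_M\leq c\lambda^M(x_0+R)$. The argument following \eqref{eq:end} now gives $\Exp(\mu-M)^+\leq c+\frac12\Exp|M-\mu|$, and hence $\Exp[M]\geq\mu-c$.
\end{IEEEproof}

\section{Decentralized Sequential Estimators}
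\label{sec:dec}

We now construct schemes that meet the lower bounds. The parameter $X$ is again deterministic, and all estimates are uniform over the cube. We may assume that $T$ is large, since $T\geq d_0^2$ in Theorems \ref{thm:one} and \ref{thm:fb}.

\subsection{Key Components}

A {\em report} at time $s$ with resolution $\Delta$ and modulus $q$ is formed as follows. A fresh dither $D$, uniform on $[0,1)^n$, is taken from $\omega$. The sensor computes $Q=\lfloor Z_s^k/\Delta+D\rfloor$ entrywise and reports $Q$ modulo $q$, which is one of $q^n$ symbols. Note that
\begin{equation*}
\Delta(Q+\tfrac12\boldsymbol 1-D)=Z_s^k+\eta,
\end{equation*}
where $\eta$ is uniform on a centered cube of side $\Delta$ and is independent of the observations. The FC thus knows $Z_s^k+\eta$ modulo the lattice $q\Delta\bZ^n$. Its new approximation of $Z^k$ is the representative nearest to its previous approximation. We say that the report is {\em decoded correctly} if this representative is $Z_s^k+\eta$.

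If $\widetilde Z^k$ is the final approximation for sensor $k$, the FC outputs
\begin{equation}
\label{eq:est}
\widetilde X=\text{the projection of }\ T^{-1}\sum_k\mW_k\widetilde Z^k\ \text{ onto }[-1,1]^n.
\end{equation}
The projection cannot increase the error, and it ensures that an event of probability $O(T^{-2})$ contributes $O(T^{-2})$ to the MSE. We index the reports of a sensor backward, so that report $1$ is its last one. The time of that report is denoted by $\tau_k$.

\begin{lem}
\label{lem:rep}
Suppose that each sensor reports at times $t_0\leq s_J<\cdots<s_1$, and that all these times are jointly independent of the observations and dithers. Suppose that for each sensor there are numbers $b_j$ and $\nu_j$, with $b_j$ nondecreasing, $b_j\geq j$ and $\nu_j\leq e^{cb_j}$, such that for $j<J$ and $p\geq1$
\begin{equation}
\label{eq:cond}
\Delta_j^2+\Delta_{j+1}^2\leq c\nu_j,\qquad\|s_j-s_{j+1}\|_p\leq cp\nu_j,\qquad q_j\Delta_j\geq\tfrac12b_j^2\sqrt{\nu_j}.
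\end{equation}
Suppose also that $\Delta_1^2\leq d$, where $d\geq1$, and that report $J$ is decoded correctly with probability at least $1-c/T^2$. Then
\begin{equation*}
\Exp_X|\widetilde X-X|^2\leq\sum_ka_k\Exp[1/\tau_k]+cd/T^2.
\end{equation*}
\end{lem}

\begin{IEEEproof}
At a cost of $O(T^{-2})$, we may analyze an ideal decoder that is given the correct value of report $J$. Write its error after report $j$ as $\eta_j+\varepsilon_j$, so that $\varepsilon_J=0$. For $j<J$, the vector $\varepsilon_j$ is the point of $q_j\Delta_j\bZ^n$ nearest to
\begin{equation*}
\varepsilon_{j+1}+\eta_{j+1}-\eta_j-(Z_{s_j}^k-Z_{s_{j+1}}^k).
\end{equation*}
Put $\Xi_j=|\eta_j|+|\eta_{j+1}|+|Z_{s_j}^k-Z_{s_{j+1}}^k|$. Then $|\varepsilon_j|\leq2(|\varepsilon_{j+1}|+\Xi_j)$. Moreover, $\varepsilon_j=0$ whenever $\varepsilon_{j+1}=0$ and $\Xi_j<q_j\Delta_j/2$. Considering the largest $j$ at which the last inequality fails, we get
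\begin{equation*}
|\varepsilon_1|\leq\sum_{j<J}2^j\,\ind{\{\Xi_j\geq q_j\Delta_j/2\}}\sum_{i\leq j}\Xi_i.
\end{equation*}
Lemma \ref{lem:basic}(b) and \eqref{eq:cond} give $\|\Xi_j\|_p\leq cp^{3/2}\sqrt{\nu_j}$ for $p\geq2$. By Markov's inequality with $p$ a small multiple of $b_j^{4/3}$, the $j$th event has probability at most $c\exp(-b_j^{4/3}/c)$. H\"older's inequality now yields
\begin{equation*}
\|\varepsilon_1\|_2\leq c\sum_jj2^j\exp\big(cb_j-b_j^{4/3}/c\big)\leq c.
\end{equation*}
So the final error $\eta_1+\varepsilon_1$ has second moment at most $cd$.

This error is a function of the vectors $\eta_j$ and of the increments of $Z^k$ up to time $\tau_k$. Condition on the regressors and the report times. By Lemma \ref{lem:basic}(c), on $\cA$ the LS errors $\hat X_{\tau_k}^k-X$ are centered and independent of each other and of all the final errors. Their cross terms in the MSE therefore vanish, and Lemma \ref{lem:basic}(d) completes the proof.
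\end{IEEEproof}

The next two schemes use the time scales
\begin{equation}
\label{eq:scales}
b_j\triangleq A\gamma^j+8n\log(A\gamma^j),\qquad L_j\triangleq e^{b_j}/N,\qquad q_j\triangleq\lfloor e^{b_j/n}\rfloor,\qquad j\geq0,
\end{equation}
with $\gamma=r$ or $\gamma=\lambda$. When $A$ exceeds a constant, we have
\begin{equation*}
j\leq A\gamma^j\leq b_j\leq2A\gamma^j,\qquad b_{j+1}\geq b_j+1,\qquad q_j^n\leq NL_j.
\end{equation*}
The identities $r=1+\beta$ and $\lambda^K=1+\beta\lambda$ also give, for $j\geq1$ and large $A$,
\begin{align}
b_{j+1}&\leq b_j+\beta b_j-4\log b_j&&\text{if }\gamma=r,\label{eq:rec1}\\
b_{j+K-1}&\leq b_{j-1}+\beta b_j-4\log b_j&&\text{if }\gamma=\lambda.\label{eq:rec2}
\end{align}
It suffices to achieve excess delay $cd$. Indeed, replacing $d$ by $d/c$ changes $\Gamma$ by $O(1)$ when $d_0$ is large.

\subsection{The One-way Estimator}

In this scheme each sensor sends one pulse in each of a sequence of windows, which shrink doubly exponentially toward a deadline.

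\begin{IEEEproof}[Proof of the upper bound in Theorem \ref{thm:one}]
Take $\gamma=r$, and choose $A$ so that $L_1=d$. Let $J$ be the largest index with $L_J\leq T/20$. Since $b_1=\log(Nd)$ and $b_J\leq\log(NT)$, we have $J\leq\Gamma/\log r+c$. Fix the deadline $\tau=\lceil T+c_1d\rceil$, with $c_1$ chosen below.

At time $t_0$, sensor $1$ projects its LS estimate onto the cube and rounds it to a grid of width $T^{-1/2}$. It sends the result with $n$ pulses, using one window of $\lceil3\sqrt T\rceil$ periods per coordinate. The FC takes $T$ times this vector as its initial approximation of every $Z^k$.

Then, for $j=J,\ldots,1$, each sensor forms a report at time $s_j=\tau-\sum_{i=2}^j\lceil L_i\rceil$, with resolution $\Delta_j=\sqrt{L_j}$ and modulus $q_j$. The report is encoded in the position of one pulse in the $\lceil L_j\rceil$ periods starting at $s_j$. These windows are disjoint, begin after time $\tau-T/5$, and contain at least $q_j^n$ slots each. The FC stops at the end of the last window and outputs \eqref{eq:est}.

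We apply Lemma \ref{lem:rep} with $\nu_j=L_{j+1}$. By \eqref{eq:rec1},
\begin{equation*}
q_j^2\Delta_j^2\geq\tfrac14e^{\beta b_j}L_j\geq\tfrac14b_j^4L_{j+1},
\end{equation*}
so \eqref{eq:cond} holds. For $j=J$ the same bound gives $q_J\Delta_J\geq\sqrt T\log^2T/c$, because $L_{J+1}>T/20$. By Lemma \ref{lem:basic}(c), the initial approximation is within $c\sqrt T\log T$ of $Z_{s_J}^k+\eta_J$ with probability $1-O(T^{-2})$. So report $J$ is decoded correctly with that probability.

The MSE is therefore at most $a/\tau+cd/T^2$, where $c$ does not depend on $c_1$. This is at most $a/T$ for a suitable $c_1$. The scheme stops by time $T+cd$ and sends exactly $KJ+n$ pulses.
\end{IEEEproof}

\subsection{The Estimator with Feedback}

In the one-way scheme, a pulse describes the estimate at the {\em beginning} of its window. With feedback, a pulse can describe the estimate at the moment it is sent, and the next sensor can start at once.

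\begin{IEEEproof}[Proof of the upper bound in Theorem \ref{thm:fb}]
Take $\gamma=\lambda$ in \eqref{eq:scales}, and choose $A$ so that $L_{K-1}=d$. If $L_K>\sqrt T$, then $\Gamma\leq c$ and the one-way scheme suffices. Otherwise let $J\geq K$ be the largest index with $L_J\leq\sqrt T$. Then $J\leq\Gamma/\log\lambda+c$.

First run the transmissions of the one-way scheme, with $L_J$ in place of $d$ and with a deadline $\tau$ chosen below. This takes $O(1)$ pulses, since $\log(NL_J)\geq b_{J+1}/c\geq\log(NT)/c$.

Then run stages $i=J,\ldots,1$, assigned to the sensors in cyclic order. Each stage starts in the period after the previous one ends, which the FC announces. In stage $i$, the variable $\omega$ labels every slot with an independent symbol, uniform on $(\bZ/q_i\bZ)^n$. In each period the active sensor forms the report of its {\em current} estimate, with resolution $\sqrt{L_{i-1}}$, modulus $q_i$, and one dither for the whole stage. It sends a pulse in the first slot whose label equals its current report. The FC reads the report from the label, and the stage ends. After stage $1$, the FC stops and outputs \eqref{eq:est}.

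Given the observations and dithers, each slot is a match with probability $q_i^{-n}$, independently of the past. So the stages last independent geometric numbers of slots, and these numbers are independent of the observations and dithers. Measured in periods, the duration of stage $i$ has $L^p$ norm at most $cp(L_i+1)$.

For the report of stage $i$, take $\nu=L_{i+K-1}\geq d$. The previous report of the same sensor was made in stage $i+K$, or in the one-way phase if $i+K>J$. In both cases its squared resolution is at most $\nu$, and the time since that report has $L^p$ norm at most $cp\nu$. By \eqref{eq:rec2},
\begin{equation*}
q_i^2L_{i-1}\geq\tfrac14e^{\beta b_i}L_{i-1}\geq\tfrac14b_i^4\nu.
\end{equation*}
Hence Lemma \ref{lem:rep} applies to each sensor's reports from both phases, with every report keeping the values of $b$ and $\nu$ from its own phase.

Choose the integer $\tau$ so that $T+c_1d\leq\Exp[\cT]<T+c_1d+1$. Then $\tau\geq T-c\sqrt T$. Only stages among $K-1,\ldots,1$ follow the last report of a sensor, so $\Exp[\tau_k]\geq\Exp[\cT]-cd$. Also $\Var(\tau_k)\leq c\sum_{i\leq J}(L_i+1)^2\leq cT$. It follows that
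\begin{equation*}
\Exp[1/\tau_k]\leq\frac1{\Exp[\tau_k]}+\frac{\Var(\tau_k)}{\tau\,\Exp[\tau_k]^2}\leq\frac1{T+(c_1-c)d}+\frac c{T^2}.
\end{equation*}
For a suitable $c_1$, Lemma \ref{lem:rep} bounds the MSE by $a/T$. The number of pulses is deterministic and equals $J+O(1)$.
\end{IEEEproof}

\subsection{The Estimator with a Fixed Number of Pulses}

To reach the exact exponent, we cannot spend extra pulses on the initial approximation. Instead, the sensors encode the leading digits of one coordinate in the {\em deadline}, and they divide the remaining digits among themselves. They choose nearly the same deadline because their estimates are close. A shared random sign removes the first-order effect of this choice on the delay and the MSE.

\begin{IEEEproof}[Proof of the upper bound in Theorem \ref{thm:fixed}]
Fix $\alpha\in(\delta,1)$. We construct a scheme with excess delay $O(T^\alpha)$. Note that $\delta r^m\geq1$, since otherwise summing the geometric series in \eqref{eq:Phi} would give $\Phi(\delta)<0$.

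For $\rho\in(1,r)$ define
\begin{equation*}
\alpha_i=\min\{1,\alpha\rho^{i-1}\},\qquad\sigma_i=\alpha_i-\frac n2(\alpha_{i+1}-\alpha_i)>0,\qquad\sigma=\sum_{i=1}^m\sigma_i.
\end{equation*}
Since $\Phi(\alpha)>0$, we can take $\rho$ so close to $r$ that $\alpha_{m+1}=1$ and
\begin{equation}
\label{eq:spare}
K\sigma>\frac n2-\frac{1-\alpha}2.
\end{equation}
For this proof set
\begin{equation*}
L_i=\lfloor T^{\alpha_i}/(5m)\rfloor,\quad q_i=\lceil T^{(\alpha_{i+1}-\alpha_i)/2}\log^2T\rceil,\quad d=L_1,\quad\tau=\lceil T+c_1d\rceil.
\end{equation*}

{\em Encoding.} Let $\zeta=\pm1$ be a fair sign taken from $\omega$, and let $\check X^k$ be the projection of $\hat X_{t_0}^k$ onto the cube. At time $t_0$, sensor $k$ selects the deadline
\begin{equation*}
\tau_k=\tau+\zeta d\,\big\lfloor\sqrt{T/d}\,\check X_1^k\big\rfloor.
\end{equation*}
For $i=m,\ldots,1$, it forms a report at time $s_i=\tau_k-\sum_{j=2}^iL_j$, with resolution $\sqrt{L_i}$ and modulus $q_i$. It sends one pulse in the $L_i$ periods starting at $s_i$. For large $T$, all these periods lie in $[t_0,2T]$. Besides the report, this pulse can carry one of $\lfloor NL_i/q_i^n\rfloor=T^{\sigma_i-o(1)}$ extra symbols. Each sensor thus has an extra message with $T^{\sigma-o(1)}$ possible values.

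The FC stops when all $Km$ pulses have arrived. The last pulse of sensor $k$ lies in $[\tau_k,\tau_k+d)$, and $\tau_k\in\tau+d\bZ$. So the FC recovers $\tau_k$, and then all reports and extra symbols.

{\em Initial approximation.} By Lemma \ref{lem:basic}(b), (c) and a union bound, with probability $1-O(T^{-2})$ the event $\cA$ occurs and
\begin{equation}
\label{eq:typ}
|\hat X_t^k-X|\leq T^{-1/2}\log T,\qquad|Z_t^k-Z_s^k|\leq\sqrt{t-s}\,\log^{3/2}T
\end{equation}
for all $k$ and $t_0\leq s\leq t\leq2T$. Assume this event. Say that the FC knows $X_j$ to {\em level} $\chi\in[0,1/2]$ if it has an estimate within $2T^{-\chi}\log T$ of $X_j$. Every coordinate is known to level $0$, and the deadline $\tau_1$ reveals $X_1$ to level $(1-\alpha)/2$.

Any sensor $k$ can raise the level of $X_j$ from $\chi$ to $\chi'\leq1/2$ by sending $\lfloor T^{\chi'}\check X_j^k\rfloor$ modulo $\lceil9T^{\chi'-\chi}\log T\rceil$. Indeed, $T^{-\chi'}\lfloor T^{\chi'}\check X_j^k\rfloor$ is an estimate of level $\chi'$. It lies within $4T^{-\chi}\log T$ of the old estimate, so the residue identifies it.

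The intervals of levels still missing have total length $n/2-(1-\alpha)/2$. Lay them end to end and cut them, in advance, into $K$ equal parts, one for each sensor. Each part consists of at most $n$ intervals, whose total length is less than $\sigma$ by \eqref{eq:spare}. The required residues therefore fit in the extra messages. So the FC learns every coordinate to level $1/2$. It takes $T$ times this estimate as its initial approximation of every $Z^k$.

{\em Decoding.} The lattice spacing of report $i$ is at least $T^{\alpha_{i+1}/2}\log^2T/c$. By \eqref{eq:typ} and backward induction from $i=m$, the previous approximation is within $cT^{\alpha_{i+1}/2}\log^{3/2}T$ of the correct representative. All reports are thus decoded correctly. In particular, $\widetilde Z^k=Z_{\tau_k}^k+\eta^k$, where $\eta^k$ is centered, independent of the observations and of $\zeta$, and satisfies $|\eta^k|^2\leq nd$.

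{\em Delay and accuracy.} Let $\cA'$ be the event that $\cA$ occurs and the first bound in \eqref{eq:typ} holds at $t=t_0$ for all $k$. It is determined by the observations up to time $t_0$. Put $\tau_*=\lfloor\tau+\zeta\sqrt{Td}\,X_1\rfloor-2d$. On $\cA'$ we have $0\leq\tau_k-\tau_*\leq5d$ for all $k$. Since $\Exp[\zeta]=0$, it follows that $\Exp_X[\cT]\leq\tau+cd$.

On $\cA'$, write
\begin{equation*}
\hat X_{\tau_k}^k-X=(\hat X_{\tau_*}^k-X)+(\mU_{\tau_k}^k)^{-1}(S_{\tau_k}^k-S_{\tau_*}^k)+\big((\mU_{\tau_k}^k)^{-1}-(\mU_{\tau_*}^k)^{-1}\big)S_{\tau_*}^k.
\end{equation*}
Restricted to $\cA'$, the three terms have $L^2$ norms $O(T^{-1/2})$, $O(\sqrt d/T)$ and $O(dT^{-3/2})$. For the last bound we use that the difference of the inverses has norm at most $cT^{-2}\sum_{\tau_*<t\leq\tau_*+5d}|H_t^k|^2$.

The second term is centered given $\zeta$, all regressors, and all observations up to time $\tau_*$. Hence it is orthogonal to the first term of every sensor, and so is $\eta^k/T$. All remaining cross terms involving these two or the third term are $O(d/T^2)$ by the Cauchy--Schwarz inequality. The time $\tau_*$ is independent of the observations, so Lemma \ref{lem:basic}(c), (d) give
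\begin{equation*}
\Exp_X|\widetilde X-X|^2\leq a\Exp[1/\tau_*]+cd/T^2\leq a/\tau+cd/T^2.
\end{equation*}
The last step averages over $\zeta$. For large $T$ the constant does not depend on $c_1$, so a suitable $c_1$ makes the MSE at most $a/T$.
\end{IEEEproof}

\subsection{Discussions}

The equation $\Phi(\delta)=0$ is a balance of information, in units of $\log T$. The pulses supply the first term of \eqref{eq:Phi}, and the common stopping time supplies the second. The third term is spent on the $K$ local scores, and the fourth on locating $X$. For the network size simulated in \cite{YMW}, namely $n=5$ and $K=10$, formula \eqref{eq:closed} gives the following exponents.
\begin{center}
\begin{tabular}{c|ccccc}
pulses per sensor $m$ & 1 & 2 & 3 & 5 & 10\\\hline
delay exponent $\delta$ & 0.783 & 0.557 & 0.396 & 0.202 & 0.037
\end{tabular}
\end{center}

Since $n/2<1/\log(1+2/n)<(n+1)/2$, the leading term in Theorem \ref{thm:one} is linear in the number of parameters. In this sense the linear scaling sought in \cite{YMW} is achievable and cannot be improved. Feedback always lowers the leading term, because $\lambda^K=1+\beta\lambda>r$. With two sensors, $\lambda$ is $1+\sqrt2$ for $n=1$ and the golden ratio for $n=2$. The gain disappears in large networks, as $\lambda^K\to r$ when $K\to\infty$. A finer clock helps only slowly. By Theorems \ref{thm:one} and \ref{thm:fb}, a fixed delay $d\geq d_0$ is achievable with a bounded average number of pulses if and only if $N$ grows at least as a power of $T$.

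A bound on the MSE conditional on the regressors, as in the second formulation of \cite{YMW}, implies the accuracy constraint in \eqref{eq:goal}. Our lower bounds therefore hold under that requirement too. Our schemes are shown to meet only the unconditional one.

\section{Conclusions}
\label{sec:conc}

We have studied the number of pulses needed for sequential and decentralized estimation in Gaussian linear regression, for a fixed dimension and network size and under the assumptions of Section \ref{sec:back}. For one-way schemes with a fixed budget of $m>n/2K$ pulses per sensor, we have found the exact exponent of the excess delay. For delays between a constant and $\sqrt T$, we have found the least number of pulses to within an additive constant, both with and without feedback. In particular, at a fixed time resolution, order $\log\log T$ pulses are necessary and sufficient to match the centralized stopping time up to a constant.

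\section*{Appendix: Proof of Lemma \ref{lem:basic}}

We drop the superscript $k$. The entries of $\mU_t-t\mS_k$ are sums of centered i.i.d. variables with finite moments of all orders, so their $L^p$ norms are $O(\sqrt t)$ for each fixed $p$. By Markov's inequality, the relation $\mU_t\succeq t\mS_k/2$ fails with probability $O(t^{-j})$ for every fixed $j$. This gives the bound on $\Pro(\cA^c)$.

Given the regressors, $S_t\sim\mathcal N(0,\mU_t)$. When $\mU_t\succeq t\mS_k/2$, its density is at most $ct^{-n/2}$. Since $\int_{\bR^n}(1+|x|^2/v)^{-n}dx=cv^{n/2}$, the expectation in (a) is at most $c(v/t)^{n/2}+ct^{-n}$. The probability in (a) is at most $2^n$ times that expectation. This proves (a).

Suppose now that $\mU_{t_0}\succeq t_0\mS_k/2$. Otherwise $Z_t\equiv0$ and nothing is contributed to (b)--(d). Given the regressors, the process $\hat X_t-X=\mU_t^{-1}S_t$ is centered Gaussian, and for $t_0\leq s\leq t$,
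\begin{equation*}
\Cov(\hat X_s,\hat X_t)=\mU_s^{-1}\mU_s\mU_t^{-1}=\mU_t^{-1}\preceq(c/T)\mI.
\end{equation*}
This covariance does not depend on $s$, which proves (c). It also shows that $Z_t-Z_s$ has conditional covariance
\begin{equation*}
T^2(\mU_s^{-1}-\mU_t^{-1})\preceq T^2\mU_s^{-1}(\mU_t-\mU_s)\mU_s^{-1},
\end{equation*}
whose trace is at most $c\sum_{s<i\leq t}|H_i|^2$. By the sub-Gaussian assumption, this sum has $L^{p/2}$ norm at most $cp(t-s)$. The $L^p$ norm of a centered Gaussian vector is at most $c\sqrt p$ times its $L^2$ norm, and (b) follows.

Finally, put $\boldsymbol B=t\mS_k$ and $\boldsymbol E=\mU_t-\boldsymbol B$. Then
\begin{equation*}
\mU_t^{-1}=\boldsymbol B^{-1}-\boldsymbol B^{-1}\boldsymbol E\boldsymbol B^{-1}+\boldsymbol B^{-1}\boldsymbol E\,\mU_t^{-1}\boldsymbol E\boldsymbol B^{-1}.
\end{equation*}
We substitute this into $\Exp[\Tr(\mW_k\mU_t^{-1}\mW_k^\top)\ind{\cA}]$. The first term contributes at most $a_k/t$. The second has mean zero without the indicator, so it contributes at most $ct^{-3/2}\Pro(\cA^c)^{1/2}$. The third contributes at most $c/(tT)$. This proves (d).

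\end{document}
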